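# The Cost of Approaching Zero-Error Capacity in Communication and State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nair showed that the peak maximin information rate of a memoryless uncertain channel is its zero-error capacity $C_0$. He also showed that $C_0$ fixes the critical rate $\varrho_*$ at which the error in estimating a linear plant can decay without channel feedback. Both results leave a subexponential factor undetermined. This paper shows that the factor admits no better general bound. For every $g(t)=o(t)$ there is a countable-alphabet channel with $C_0=\log 3$ whose maximin information eventually stays at least $g(t)$ bits below $tC_0$. Over it, the worst-case error for every non-nilpotent plant is eventually at least $\varrho_*^t2^{g(t)}$.

A superpolynomial penalty also occurs with finite alphabets. If $C_0$ is positive, is not increased by feedback and is not attained in one channel use, the factor is at least $2^{c\sqrt t}$ infinitely often, for some $c>0$. This order is exact for observable plants on an explicit 25-letter channel. On that channel, the least uniform error bound for a perfectly measured scalar plant with bounded disturbances and entropy $C_0-\delta$ is $2^{(\kappa+o(1))/\delta}$, where $\kappa=\log5\cdot\log(5/4)$. An errorless channel of equal capacity gives $O(1/\delta)$.

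## I. INTRODUCTION

Two questions lie behind this paper. The first comes from networked control. The state of a linear time-invariant (LTI) plant can be tracked with bounded error across an error-prone channel if the plant's entropy is below the zero-error capacity $C_0$, and not if it is above [1], [2]. This criterion says nothing about the size of the error. Over an errorless channel, a margin of $\delta$ bits per sample gives an error of order $1/\delta$ for a scalar plant [3]. A designer needs to know whether anything similar holds when the channel makes errors.

The second question comes from communication. Nair [1] introduced a nonstochastic *maximin information* and proved, for discrete and continuous alphabets alike, that its largest value over $t$ channel uses is $tC_0-o(t)$. From this he derived the critical exponential rate $\varrho_*$ for estimating an undisturbed plant. The term $o(t)$ comes from Fekete's lemma, which supplies no rate of convergence. It is natural to ask whether a finer argument could supply one.

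The paper makes three contributions. Section III shows that, for countable alphabets, the term $o(t)$ can exceed any prescribed sublinear function (Theorem 3.1). The estimation error can then diverge arbitrarily fast as the margin closes (Theorem 4.1).

Section IV-B treats channels whose capacity meets the volume-packing bound. These include all finite channels whose positive zero-error capacity is unchanged by feedback. Unless a single use attains capacity, the error exceeds $\varrho_*^t$ by a factor $2^{\Omega(\sqrt t)}$ infinitely often (Theorem 4.2). This happens even when maximin information is within a third of a bit of $tC_0$ at every horizon.

Section IV-C considers disturbed scalar plants over the same class of channels. The largest shortfall in maximin information determines the exponent of the error to within a factor of two. For one finite channel the exponent is found exactly (Theorem 4.3).

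## II. UNCERTAIN CHANNELS AND THE INFORMATION DEFICIT

Notation follows [1], and logarithms are to base 2. A *stationary memoryless uncertain channel* assigns a nonempty set $\mathbf T(s)\subseteq\mathbf Q$ of outputs to each input letter $s\in\mathbf S$. An input word $s(0:t-1)$ can produce any word in $\mathbf T(s(0))\times\cdots\times\mathbf T(s(t-1))$. There is no feedback and no input constraint.

Letters $s,s'$ are *separated* if $\mathbf T(s)\cap\mathbf T(s')=\emptyset$. Two words are separated if their letters are separated in some position. A *code* is a set of pairwise separated words. Let $\alpha_t$ be the largest size of a code of length $t$, with $\alpha_0=1$. Then [4]
$$C_0=\sup_{t\ge1}\frac{\log\alpha_t}{t}=\lim_{t\to\infty}\frac{\log\alpha_t}{t}.$$
All channels below have $0<C_0<\infty$.

The proof of [1, Thm. 4.1] shows that the largest maximin information across $t$ uses is $\log\alpha_t$. No other property of maximin information is needed here.

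**Definition 2.1 (Deficit).** The *maximin information deficit* is
$$L(t):=tC_0-\log\alpha_t\ge0,\qquad L_\infty:=\sup_tL(t)\in[0,\infty].$$

Suppose a probability measure $u$ on $\mathbf Q$ gives each $\mathbf T(s)$ mass at least $2^{-C}$. Codewords have disjoint output sets, so $\alpha_t\le2^{tC}$ and $C_0\le C$.

**Definition 2.2 (Packing-Limited Channels).** A channel is *packing-limited* if there is a probability measure $u$ on $\mathbf Q$ for which every $\mathbf T(s)$ is measurable and $u(\mathbf T(s))\ge2^{-C_0}$.

**Remarks:** For a finite channel with $C_0>0$, Shannon's formula [4] and the minimax theorem give the zero-error feedback capacity as $-\log\max_u\min_su(\mathbf T(s))$. Such a channel is therefore packing-limited exactly when feedback does not increase $C_0$.

**Lemma 2.1.** For a packing-limited channel, $L(t)$ is nondecreasing.

*Proof:* Take an optimal code of length $t+1$. Averaging over $u$ gives an output that can be produced by the last letters of at least $2^{-C_0}\alpha_{t+1}$ codewords. These words must be separated in their first $t$ positions. Hence $2^{-C_0}\alpha_{t+1}\le\alpha_t$. □

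**Example (phase channel):** Let $\mathbf S=\mathbf Q=\mathbb R/\mathbb Z$ and $\mathbf T(s)=s+[-1/6,1/6]$. Two phases are separated iff their circular distance exceeds $1/3$.

**Example (25-letter channel):** Let $\mathbf S=\mathbb Z_5^2$. Declare distinct letters $(a,b)$ and $(a',b')$ separated when
$$a-a'\in\{0,\pm2\}\quad\text{and}\quad b-b'\in\{0,\pm1\}.$$
The channel that realizes this relation outputs any set of pairwise unseparated letters containing the transmitted one.

The code sizes for both examples are known. Those of the first are due to Polak and Schrijver [5]; see also [6]. The construction behind the second appears in [7, Sec. 22.2].

**Lemma 2.2.** Both channels are packing-limited.

1. The phase channel has $\alpha_t=(3^t+1)/2$, attained with phases that are multiples of $1/\alpha_t$. Thus $C_0=\log3$, $L(1)=\log(3/2)$ and $L_\infty=1$.
2. The 25-letter channel has $\alpha_t=4\cdot5^{t-1}$ for $t\ge1$, attained by the words
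$$(z_0,z_1),(z_1,z_2),\ldots,(z_{t-1},z_t),\qquad z_0\in\{0,2\},\ z_t\in\{0,1\},\tag{1}$$
with the other $z_i\in\mathbb Z_5$ free. Thus $C_0=\log5$ and $L(t)=\log(5/4)$ for all $t\ge1$.

*Proof:* See Appendix A. □

## III. ARBITRARILY SLOW CONVERGENCE TO CAPACITY

### A. Previous Work

Alon and Lubetzky [8] showed that any fixed number of code sizes can badly underestimate $C_0$. Their channel changes with that number, and its capacity grows. For a single finite channel, Chen et al. [7] obtain deficits $\frac d2\log t+O(1)$ for every integer $d\ge0$. These appear to be the largest deficits previously established for a fixed channel.

### B. Hiding Capacity from Short Codes

Code sizes depend only on the *separation graph*, whose edges join separated letters. Write $\alpha_t(\Gamma)$ and $C_0(\Gamma)$ for the quantities belonging to a separation graph $\Gamma$. A graph *maps to* another if some vertex map sends edges to edges.

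**Lemma 3.1.** For every finite graph $\Gamma$, every $\varepsilon>0$ and every integer $p$, there is a finite graph $\Gamma'$ that maps to $\Gamma$, has no odd cycle of length at most $p$, and satisfies $C_0(\Gamma')\ge C_0(\Gamma)-\varepsilon$.

*Proof:* See Appendix B. □

**Remarks:** The mechanism of this lemma is not new. It combines OpenAI's construction for multicolour triangle Ramsey numbers [9] with a recursion modelled on Steiner's extension to odd cycles [10]. A proof is included because the argument below needs both the map to $\Gamma$ and the small capacity loss.

A short code uses few letters in each position. In $\Gamma'$ those letters span a bipartite graph, so they are worth at most one bit.

### C. The Deficit Can Be Any Sublinear Function or Larger

**Theorem 3.1.** Let $g:\mathbb N\to[0,\infty)$ satisfy $g(t)/t\to0$. There is a channel with $C_0=\log3$ and
$$L(t)\ge g(t)\quad\text{for all sufficiently large }t.$$
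It can be taken to be additive, with input and noise confined to countable subsets of $[-1,1]$.

*Proof:* Put $N_k:=(3^k+1)/2$. Let $\Phi_k$ be the separation graph of the phase channel restricted to multiples of $1/N_k$. By Lemma 2.2, $C_0(\Phi_k)\ge\log3-1/k$. Adjacent phases in $\Phi_k$ lie at distance at least
$$\ell_k:=\tfrac13\left(1+1/N_k\right),$$
and $1/2=\ell_1>\ell_2>\cdots>1/3$.

Choose integers $t_1<t_2<\cdots$ such that
$$g(t)\le t\log(3\ell_k)\quad\text{for all }t\ge t_k.\tag{2}$$
By Lemma 3.1, there is a finite graph $\Gamma_k$ that maps to $\Phi_k$, has no odd cycle of length at most $3^{t_k}$, and has $C_0(\Gamma_k)\ge\log3-2/k$. Let $\Gamma$ be the disjoint union of the $\Gamma_k$, with no edges between them.

Each vertex of $\Gamma$ inherits a phase, and adjacent vertices have separated phases. Hence $\alpha_t(\Gamma)\le3^t$. Since $\Gamma$ contains every $\Gamma_k$, it follows that $C_0(\Gamma)=\log3$.

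Now take a code of length $t$, where $t_k\le t<t_{k+1}$. In each position it uses at most $3^t$ letters. Those lying in components $\Gamma_j$ with $j>k$ span no odd cycle, so they form a bipartite graph. In that position, give its two sides the new phases $0$ and $1/2$. Keep the phases of all other letters.

In every position, adjacent letters now have phases at distance at least $\ell_k$. Associate with a codeword having phases $\theta_0,\ldots,\theta_{t-1}$ the box
$$\prod_{i=0}^{t-1}[\theta_i,\theta_i+\ell_k)\subseteq(\mathbb R/\mathbb Z)^t.$$
These boxes are disjoint, so $\alpha_t(\Gamma)\le\ell_k^{-t}$. By (2), $L(t)\ge t\log(3\ell_k)\ge g(t)$.

It remains to realize $\Gamma$ by an additive channel. Assign numbers $x_v,y_p\in(0,1)$ to the vertices $v$ and the pairs $p$ of distinct nonadjacent vertices, all linearly independent over $\mathbb Q$. Take the inputs to be the $x_v$ and the noise range to be $\{y_p-x_a:a\in p\}$. For $v\ne v'$, the equality
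$$x_v+y_p-x_a=x_{v'}+y_{p'}-x_{a'}$$
holds iff $a=v$, $a'=v'$ and $p=p'=\{v,v'\}$. Thus distinct inputs have a common output exactly when they are nonadjacent in $\Gamma$. □

## IV. STATE ESTIMATION NEAR THE CRITICAL RATE

### A. Prior Work

Estimation over errorless channels, including the divergence of the error near the minimum data rate, is surveyed in [3]. Matveev and Savkin [2] identified $C_0$ as the threshold for almost surely bounded error over stochastic channels. Nair [1] gave the nonstochastic version and treated exponential rates. Saberi, Farokhi and Nair [11] extended the criterion to finite-state channels.

These zero-error results locate the threshold. Through Lemma 4.1 below, the logarithmic deficits of [7] would add only polynomial lower bounds near it. Sahai [12] studies the related question of delay versus block length when errors of small probability are allowed.

### B. Disturbance-Free LTI Systems

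Consider the plant
$$X(t+1)=AX(t)\in\mathbb R^n,\qquad Y(t)=GX(t),\qquad\|X(0)\|\le1,$$
where $\|\cdot\|$ is the maximum norm and $A$ is not nilpotent. A *coder-estimator* forms the channel input $S(t)$ from $Y(0:t)$, and the prediction $\hat X(t)$ from the channel outputs $Q(0:t-1)$, with $\hat X(0)=0$.

Let $e(t)$ be the supremum of $\|X(t)-\hat X(t)\|$ over all initial states and all compatible channel outputs. Clipping each coordinate of the prediction to its possible range does not increase the error, so $e(t)$ may be assumed finite.

Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $A$. The *critical rate* is the unique $\varrho_*>0$ with
$$\sum_{i:|\lambda_i|>\varrho_*}\log|\lambda_i/\varrho_*|=C_0.$$
For observable plants, [1, Thm. 5.1] says that $e(t)=O(\varrho^t)$ is achievable for $\varrho>\varrho_*$ and not for $\varrho<\varrho_*$. Define the *excess* and the *least overshoot* by
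$$\Delta(t):=\log\frac{e(t)}{\varrho_*^t},\qquad D_0(\delta):=\inf\,\sup_{t\ge0}\frac{e(t)}{(2^\delta\varrho_*)^t},\quad\delta>0,$$
where the infimum is over coder-estimators.

The lower bounds use the following coordinates. Take the real invariant subspace belonging to the eigenvalues with $|\lambda_i|>\varrho_*$, and let $m\in[1:n]$ be its dimension. Choose a basis in which the cube $[0,1]^m$ consists of admissible initial states. Let $B$ represent $A/\varrho_*$ in this basis, so that $|\det B|=2^{C_0}$.

Two unseparated input words can lead to the same prediction. By equivalence of norms, there is therefore a constant $c$, depending only on $A$ and $C_0$, such that for $\xi,\xi'\in[0,1]^m$,
$$\|B^t(\xi-\xi')\|>c\,2^{\Delta(t)}\ \Longrightarrow\ \text{the words }s(0:t-1)\text{ of }\xi\text{ and }\xi'\text{ are separated}.\tag{3}$$

**Lemma 4.1.**

1. Every coder-estimator satisfies $\Delta(t)\ge L(t)/n-\log(2c)$.
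2. If $(G,A)$ is observable, some coder-estimator satisfies
$$\Delta(t)=O\Big(\sum_{1\le j\le\sqrt{2t}}(1+L(j))\Big).$$

*Proof:* See Appendix C. □

The first part is a finite-time form of the converse in [1]. The second shows that $\Delta(t)=o(t)$ is always achievable for observable plants. No stronger general statement is true.

**Theorem 4.1.** Let $0\le g(t)=o(t)$, and let $f:(0,\infty)\to(0,\infty)$ be nonincreasing. There is a countable-alphabet channel with $C_0=\log3$ such that, for every non-nilpotent plant:

1. there is a time $t_0$ after which every coder-estimator has $e(t)\ge\varrho_*^t2^{g(t)}$;
2. $D_0(\delta)\ge f(\delta)$ for all sufficiently small $\delta$.

*Proof:* Choose integers $\tau_1<\tau_2<\cdots$ with $\tau_k/k\ge\log f(1/(k+1))$. Increase $g$ at these times, if necessary, so that $g(\tau_k)\ge2\tau_k/k$. It remains $o(t)$.

Apply Theorem 3.1 to $\tilde g(t):=\sqrt{t(1+g(t))}$, which is also $o(t)$. Since $\tilde g/(1+g)\to\infty$, Lemma 4.1 gives the first claim. For large $k$ and $1/(k+1)<\delta\le1/k$, it follows that
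$$\log D_0(\delta)\ge g(\tau_k)-\delta\tau_k\ge\tau_k/k\ge\log f(\delta).\qquad\square$$

When the deficit is bounded, Lemma 4.1 gives only a constant lower bound. The true excess can be much larger.

**Theorem 4.2 (Square-Root Law).** Let the channel be packing-limited and the plant non-nilpotent. There is a constant $c_1$, depending only on $A$ and $C_0$, such that every coder-estimator satisfies
$$\max_{t\le T}\Delta(t)\ge\frac{L(1)}{2n}\sqrt T-\log T-c_1,\qquad T\ge1.\tag{4}$$
Suppose in addition that $L(1)>0$, $L_\infty<\infty$ and $(G,A)$ is observable. Then $\Delta(t)=O(\sqrt t)$ is achievable, and $\log D_0(\delta)=\Theta(1/\delta)$ as $\delta\downarrow0$.

The lower bound rests on the next lemma. Probability enters only as a tool of proof. The symbols $\mathrm H$ and $\mathrm I$ denote Shannon entropy and information.

**Lemma 4.2.** Let the channel be packing-limited. Let an input word $s(0:T-1)$ and labels $M_1,\ldots,M_T$ be functions of a finitely valued random variable $\Xi$. Suppose that for each $t\in[1:T]$:

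1. values of $\Xi$ with different $M_t$ give separated words $s(0:t-1)$;
2. $\mathrm H[M_t]\ge tC_0-\beta$.

Then $\beta\ge\frac12L(1)\lfloor\sqrt T\rfloor$.

*Proof:* See Appendix D. □

#### 1) Proof of the Lower Bound

Put $\mu:=\max_{t\le T}\Delta(t)$, $w:=c2^\mu$ and $R:=2mT$. For $\xi\in[0,1]^m$, define
$$k_{t,i}(\xi):=\lfloor(B^t\xi)_i/w\rfloor,\qquad t\in[1:T],\ i\in[1:m].$$
For each $\xi$, these integers occupy at most half of the residues modulo $R$. Some residue $r$ is therefore avoided by all of them on a set $\mathbf K\subseteq[0,1]^m$ of volume at least $1/2$. On $\mathbf K$, set
$$M_t(\xi):=\big(\lfloor(k_{t,i}(\xi)-r)/R\rfloor\big)_{i=1}^m.$$

Suppose $M_t(\xi)\ne M_t(\xi')$. For some $i$, an integer congruent to $r$ lies strictly between $k_{t,i}(\xi)$ and $k_{t,i}(\xi')$. Hence $\|B^t(\xi-\xi')\|>w$, and the two words are separated by (3).

Draw $\xi$ uniformly from $\mathbf K$. Each value of $M_t$ confines $B^t\xi$ to a cube of side $Rw$, so it has probability at most $2(Rw)^m2^{-tC_0}$. Thus
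$$\mathrm H[M_t]\ge tC_0-\beta,\qquad\beta:=1+m\log(2mcT)+m\mu.$$

The vector $(M_1,\ldots,M_T)$ takes finitely many values. Choose one representative in $\mathbf K$ for each value, and let $\Xi$ be the representative corresponding to $\xi$. Lemma 4.2 gives $\beta\ge\frac12L(1)\lfloor\sqrt T\rfloor$. Since $m\le n$ and $L(1)\le C_0$, this proves (4).

#### 2) Proof of the Remaining Claims

If $L_\infty<\infty$, Lemma 4.1 gives a coder-estimator with $\Delta(t)\le c_2\sqrt t$ for some constant $c_2$. Hence
$$\log D_0(\delta)\le\sup_t(c_2\sqrt t-\delta t)\le c_2^2/(4\delta).$$
Conversely, write $a:=L(1)/(2n)>0$. By (4), for every $T\ge1$,
$$\log D_0(\delta)\ge a\sqrt T-\delta T-\log T-c_1.$$
Taking $T=\lceil a^2/(4\delta^2)\rceil$ gives $\log D_0(\delta)\ge a^2/(4\delta)-O(\log(1/\delta))$. □

**Remarks:** If $L(1)>0$, then (4) implies $\Delta(t)\ge a'\sqrt t$ infinitely often, for every $0<a'<L(1)/(2n)$. If $L(1)=0$, the channel contains an errorless channel of full capacity. Repeated subdivision then gives $\Delta(t)=0$ for a perfectly measured scalar plant. Among packing-limited channels there is no intermediate case.

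### C. Scalar Systems with Disturbances

For $0<\delta<C_0$, consider
$$X(t+1)=\lambda X(t)+V(t),\qquad Y(t)=X(t),\qquad\lambda=2^{C_0-\delta},$$
where $X(0)$ and the $V(t)$ range freely over $[-1,1]$. Let $D_1(\delta)$ be the infimum, over coder-estimators, of the worst-case error over all times, initial states, disturbances and channel outputs.

Setting $V=0$ shows that $D_1(\delta)$ is at least the overshoot $D_0(\delta)$ of a perfectly measured scalar plant. By Theorem 4.1, it too can diverge arbitrarily fast. For packing-limited channels its growth is governed by the deficit.

**Theorem 4.3.** For every packing-limited channel,
$$C_0L_\infty\le\liminf_{\delta\downarrow0}\delta\log D_1(\delta)\le\limsup_{\delta\downarrow0}\delta\log D_1(\delta)\le2C_0L_\infty.\tag{5}$$
For the 25-letter channel,
$$\lim_{\delta\downarrow0}\delta\log D_1(\delta)=\log5\cdot\log\tfrac54.\tag{6}$$

#### 1) Proof of the Lower Bound

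Suppose a coder-estimator keeps the error at most $D$. Necessarily $D\ge1$. Choose an integer $b$ with $\Lambda:=\lambda^b\ge3$, and put
$$N:=\lfloor\Lambda\rfloor-1,\qquad d:=\left\lfloor\frac{\log(2D)}{\log\Lambda}\right\rfloor+3.\tag{7}$$
Call the times $jb,\ldots,(j+1)b-1$ *block $j$*.

Given digits $a_0,a_1,\ldots\in[0:N-1]$, set $X(0)=a_0/\Lambda$ and $V(jb-1)=a_j/\Lambda$ for $j\ge1$. Let all other disturbances vanish. Then
$$X(ib)=\sum_{j\le i}a_j\Lambda^{i-j-1}.$$

Suppose two digit sequences first differ at index $j$. Their channel inputs agree before block $j$. At time $(j+d)b$, their states differ by at least
$$\Lambda^{d-1}\Big(1-\frac{N-1}{\Lambda-1}\Big)>\Lambda^{d-2}>2D.$$
Their input words must therefore be separated in one of the blocks $j,\ldots,j+d-1$.

Now consider blocks $0,\ldots,Jd-1$. Call a block *open* if its index is a multiple of $d$. Let $a_0,\ldots,a_{(J-1)d}$ vary freely, and set the later digits to zero. Draw an output independently from $u$ at each of the $b(d-1)J$ times outside the open blocks. By averaging, some draw is compatible with a set $\mathbf F$ of digit sequences satisfying
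$$|\mathbf F|\ge N^{(J-1)d+1}\,2^{-C_0b(d-1)J}.$$
Within this horizon, members of $\mathbf F$ can be separated only in open blocks.

Fix $i\in[0:J-1]$ and the digits up to index $(i-1)d$; for $i=0$, fix nothing. Two members of $\mathbf F$ that share these digits but differ by index $id$ first differ at some $j$ with $(i-1)d<j\le id$. The only open block among $j,\ldots,j+d-1$ is block $id$, so they are separated there. Thus the fixed digits have at most $\alpha_b$ continuations up to index $id$.

It follows that $|\mathbf F|\le\alpha_b^J$. Letting $J\to\infty$ in the two bounds yields
$$L(b)\le d\,(bC_0-\log N).\tag{8}$$

Take $b=\lceil\delta^{-1/2}\rceil$. As $\delta\downarrow0$,
$$bC_0-\log N=b\delta+O(1/\Lambda)=b\delta(1+o(1)),$$
where the $o(1)$ does not depend on the coder-estimator. Combining (7) and (8),
$$\delta\log(2D)\ge(C_0-\delta)\Big(\frac{L(b)}{1+o(1)}-3b\delta\Big).$$
Here $b\delta\to0$, and $L(b)\to L_\infty$ by Lemma 2.1. This proves the first inequality in (5).

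#### 2) Proof of the Upper Bounds

Assume $L_\infty<\infty$ and set $\tau:=\lceil L_\infty/\delta\rceil+1$, so that $\lambda^\tau/\alpha_\tau\le2^{-\delta}$. In both schemes below, the receiver knows at time $k\tau$ an interval of half-width $w_k$ containing $X(k\tau)$, with $w_0=1$. Open-loop prediction from its centre has error at most $\lambda^\tau(w_k+\tau)$ until time $(k+1)\tau$.

The first scheme is the down-sampling scheme of [1]. Divide the interval into $\alpha_\tau$ equal parts and send the index of the part containing the state with an optimal code. Then
$$w_{k+1}\le2^{-\delta}w_k+\tau\lambda^\tau.$$
Hence $w_k\le\tau\lambda^\tau/(1-2^{-\delta})$ and $\log D_1(\delta)\le2\tau C_0+O(\log(1/\delta))$. This completes (5).

The second scheme uses the fact that the code (1) can be encoded letter by letter. Its successive letters offer $(N_1,\ldots,N_\tau)=(10,5,\ldots,5,2)$ choices, whose product is $\alpha_\tau$. At step $i$ of a codeword, the encoder divides its current interval into $N_i$ equal parts and encodes the part containing the current state. It then propagates that part one step, which changes the half-width from $w$ to $\lambda w/N_i+1$. The receiver recovers all the choices at the end of the codeword.

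Since $\lambda<5$, every product $\prod_{j>i}(\lambda/N_j)$ is at most $5/2$. Therefore
$$w_{k+1}\le2^{-\delta}w_k+5\tau/2.$$
This gives $w_k=O(\delta^{-2})$ and $\log D_1(\delta)\le\tau\log5+O(\log(1/\delta))$, which proves (6). □

### D. Discussion

The 25-letter channel and an errorless five-letter channel have the same zero-error capacity, with or without feedback. Their largest maximin informations differ by $\log(5/4)<1/3$ bit at every horizon. Their estimation errors are nevertheless very different.

**Example:** Let $\lambda=4.99$. The errorless channel keeps the error at most $(1-\lambda/5)^{-1}=500$. For the 25-letter channel take $b=5$, so that $N=3092$. Inequality (8) becomes $(3125/3092)^d\ge5/4$, which forces $d\ge21$. By (7), every coder-estimator then has worst-case error at least $\frac12\,4.99^{90}>10^{62}$.

The difference arises because estimates are required at all times. For an undisturbed, perfectly measured scalar plant and one prescribed time $t$, a single codeword achieves $\Delta(t)=\log(5/4)$. An estimator must decode repeatedly, and it incurs a deficit each time. Decoding often wastes rate, while decoding rarely lets the uncertainty grow. Theorems 4.2 and 4.3 show that no choice of coder avoids this trade-off.

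## V. CONCLUSION

In the generality in which they are stated, the coding and estimation theorems of [1] admit no better remainder than $o(t)$. For packing-limited channels, failure to attain capacity in one use already forces an excess of order $\sqrt t$ and an error bound exponential in the reciprocal of the margin. Both orders are attained for observable plants when the deficit is bounded.

Two questions remain open. Theorem 3.1 uses infinite alphabets, and it is not shown here that a finite channel can have a superlogarithmic deficit. Also, the constants in Theorem 4.2 are not matched, and the factor of two in (5) has been removed only for the 25-letter channel.

## APPENDIX A: PROOF OF LEMMA 2.2

*Phase channel.* Put $N=(3^t+1)/2$ and take the words $(k,3k,\ldots,3^{t-1}k)/N$ for $k\in\mathbb Z_N$. By linearity, it suffices to show that if $0<k<N$ and $x=k/N$, then $3^ix\bmod1\in(1/3,2/3)$ for some $i<t$.

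If this fails, $x$ survives $t$ stages of the middle-thirds Cantor construction. Then $3^tx\in[2j,2j+1]$ for an integer $j$. However, $3^tx=2k-x\in(2k-1,2k)$, a contradiction.

For the upper bound, take a finite code of length $t+1$. The closed arcs $\mathbf T(s)$ of its last letters can be slightly lengthened without creating new intersections. Some point then lies in the arcs of more than a third of the words. These words are separated in their first $t$ positions. Hence $\alpha_{t+1}\le3\alpha_t-1$, which gives $\alpha_t\le(3^t+1)/2$. Lebesgue measure serves as $u$.

*25-letter channel.* The five sets $\{(a,b):b-a=j\}$ are outputs, and they partition $\mathbf S$. The uniform measure on them gives each $\mathbf T(s)$ mass $1/5$. In a code of length one, each coordinate takes at most two values, because a pentagon has no triangle. Thus $\alpha_1\le4$. The averaging argument of Lemma 2.1 then gives $\alpha_t\le4\cdot5^{t-1}$.

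Now compare two distinct words of (1). Give index $i$ the rank $1$, $0$ or $-1$ according as $z_i-z_i'$ is $\pm2$, $0$ or $\pm1$. The ranks start nonnegative, end nonpositive and are not all zero. They therefore strictly decrease from some index $i-1$ to $i$. The letters $(z_{i-1},z_i)$ and $(z'_{i-1},z'_i)$ are then separated. □

## APPENDIX B: PROOF OF LEMMA 3.1

*Step 1: a guessing strategy* (cf. [13]). Let $\mathbf V$ be a set of size $h$, and put $s=h^{h^h}$. There are maps $f,f':\mathbf V^s\to\mathbf V^s$ such that for all $y,y'\in\mathbf V^s$,
$$f(y)_j=y'_j\quad\text{or}\quad f'(y')_j=y_j\quad\text{for some }j.\tag{9}$$

To construct them, list all functions $F_1,\ldots,F_s:\mathbf V^h\to\mathbf V$. Let $\bar y$ consist of the first $h$ entries of $y$, and put $f(y)_j=F_j(\bar y)$.

Given $y'$, call $v\in\mathbf V^h$ *bad* if $F_j(v)\ne y'_j$ for every $j$. There are fewer than $h$ bad vectors, since any $h$ distinct vectors are mapped onto $\mathbf V$ by some $F_j$. List them as $v^1,v^2,\ldots$ and put $f'(y')_j=v^j_j$, with the remaining entries arbitrary. If $\bar y$ is not bad, the first alternative in (9) holds. If $\bar y=v^j$, the second holds.

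*Step 2: graphs without rainbow cycles* (cf. [9], [14]). Call a finite graph *$M$-good* if it has a proper colouring with $M$ colours in which every cycle repeats a colour. The claim is that the supremum of $C_0(Z)$ over $M$-good graphs $Z$ is at least $\log M$.

A single vertex settles $M=1$. For the induction step, let $Z$ be $M$-good with vertex set $\mathbf V$, and let $s$ be as in Step 1. Fix $0<a<2^{C_0(Z)}$. There is $c_3>0$ with $\alpha_w(Z)\ge c_3a^w$ for all $w\ge0$.

Given $t$, choose $w$ with $\binom twa^w\ge(1+a)^t/(t+1)$. Greedy selection gives a family $\mathcal P$ of $w$-subsets of $[1:t]$ such that
$$|P\setminus P'|\ge s\ \text{ for distinct }P,P'\in\mathcal P,\qquad|\mathcal P|\ge\binom tw(t+1)^{-2s}.$$

Form $Z'$ from disjoint copies $\{P\}\times Z$, one for each $P\in\mathcal P$. For each function $\phi:\mathcal P\to\mathbf V$, add a vertex adjacent to all the vertices $(P,\phi(P))$. Give the added vertices one new colour. Each has only one neighbour in each copy, so no cycle contains exactly one added vertex. Hence $Z'$ is $(M+1)$-good.

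For each $P$, place an optimal length-$w$ code for $Z$ on the positions in $P$. Extend its word $y$ to a length-$t$ word over $Z'$. Use $(P,y_i)$ at positions $i\in P$, and an added vertex $\phi_i^{P,y}$ at positions $i\notin P$.

The added vertices are specified as follows. Order each pair $\{P,P'\}$ arbitrarily. Choose distinct positions $i_1,\ldots,i_s\in P\setminus P'$ and $i'_1,\ldots,i'_s\in P'\setminus P$, and set
$$\phi^{P,y}_{i'_j}(P')=f(y_{i_1},\ldots,y_{i_s})_j,\qquad\phi^{P',y'}_{i_j}(P)=f'(y'_{i'_1},\ldots,y'_{i'_s})_j.$$
No value is assigned twice. Unassigned values are arbitrary.

Words with the same $P$ are separated within their copy of $Z$. Words with different $P$ are separated by (9). Thus
$$\alpha_t(Z')\ge c_3(1+a)^t(t+1)^{-2s-1}.$$
Neither $c_3$ nor $s$ depends on $t$. Taking $t$ large gives $C_0(Z')\ge\log(1+a)-o(1)$, which completes the induction.

*Step 3: removing the shortest odd cycles* (cf. [10]). Let $q\ge3$ be odd, and suppose $\Gamma$ has no odd cycle shorter than $q$. Fix $\eta>0$. Choose a code $x^1,\ldots,x^M$ of length $k$ for $\Gamma$ with rate at least $C_0(\Gamma)-\eta$. Choose an $M$-good graph $Z$, with colouring $\chi$, such that $C_0(Z)\ge\log M-\eta$.

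Let $\Gamma'$ have the vertices $(z,i)$, where $z$ is a vertex of $Z$ and $i\in[1:k]$. Join $(z,i)$ to $(z',i)$ when $z,z'$ are adjacent in $Z$ and $x_i^{\chi(z)},x_i^{\chi(z')}$ are adjacent in $\Gamma$. Then $(z,i)\mapsto x_i^{\chi(z)}$ maps $\Gamma'$ to $\Gamma$. In particular, $\Gamma'$ has no odd cycle shorter than $q$.

Adjacent vertices $z,z'$ have different colours, so the words $((z,i))_{i=1}^k$ and $((z',i))_{i=1}^k$ are separated. Hence
$$C_0(\Gamma')\ge C_0(Z)/k\ge C_0(\Gamma)-2\eta.$$

A $q$-cycle in $\Gamma'$ would have constant $i$ and project to a cycle of $Z$, which repeats a colour. Its image in $\Gamma$ would be a closed walk of length $q$ with a repeated vertex. Such a walk contains an odd cycle shorter than $q$, a contradiction.

Applying this step for $q=3,5,\ldots$ up to $p$, with $\eta$ sufficiently small, proves the lemma. □

## APPENDIX C: PROOF OF LEMMA 4.1

For the first part, put $w=c2^{\Delta(t)}$. Choose a maximal set of points in $[0,1]^m$ whose images under $B^t$ are pairwise more than $w$ apart. By (3), it has at most $\alpha_t$ elements. Cubes of side $2w$ centred at these images cover $B^t[0,1]^m$, which has volume $2^{tC_0}$. Hence $(2w)^m\ge2^{L(t)}$, and the claim follows from $m\le n$.

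For the second part, the encoder determines $X(0)$ from the first $n$ measurements. Work in real Jordan coordinates, and rescale the range of each initial coordinate to $[0,1]$. Put $h_i:=\log(\max\{|\lambda_i|,\varrho_*\}/\varrho_*)$, so that $\sum_ih_i=C_0$.

Arrange the binary digits of the coordinates with $h_i>0$ in one stream, ordering digit $k$ of coordinate $i$ by $k/h_i$. The first $b$ bits then include at least $\lfloor h_ib/C_0\rfloor$ digits of coordinate $i$.

Starting at time $n$, send the stream with optimal codes of lengths $1,2,3,\ldots$. The $j$th codeword carries at least $jC_0-L(j)-1$ bits. Suppose $J$ codewords are complete at time $t$. Then $J\le\sqrt{2t}$, and at least $tC_0-r$ bits have arrived, where
$$r:=(n+J)C_0+\sum_{j=1}^J(1+L(j)).$$

Coordinate $i$ of $X(0)$ is therefore known to within $O(2^{r-h_it})$. The $t$th power of its Jordan block has norm $O(t^n\varrho_*^t2^{h_it})$. Propagating the estimate of $X(0)$ gives $e(t)=O(t^n2^r\varrho_*^t)$, as required. □

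## APPENDIX D: PROOF OF LEMMA 4.2

Only finitely many input letters occur. Their output sets generate a finite partition of $\mathbf Q$. Identify outputs in the same cell and discard cells of $u$-measure zero, so that all variables below are finitely valued.

Given $\Xi$, draw $Q_1,\ldots,Q_T$ independently, with $Q_i$ distributed as $u$ conditioned on $\mathbf T(s(i-1))$. Each conditional law has density at most $2^{C_0}$ with respect to $u$. Write $Q^t=(Q_1,\ldots,Q_t)$ and $Q_{i+1}^t=(Q_{i+1},\ldots,Q_t)$, and set
$$\kappa_t:=\mathrm{KL}(P_{Q^t}\,\|\,u^{\otimes t}),\qquad\kappa_0:=0.$$
The chain rule gives, for $i\le t$,
$$\kappa_t-\kappa_i=\mathbb E\,\mathrm{KL}\big(P_{Q_{i+1}^t|Q^i}\,\|\,u^{\otimes(t-i)}\big)\ge\mathrm I[Q_i;Q_{i+1}^t\mid Q^{i-1}]\ge0.\tag{10}$$
The first inequality is the standard bound $\mathrm I[U;V|W]\le\mathbb E\,\mathrm{KL}(P_{V|U,W}\|\nu)$, valid for any distribution $\nu$.

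By hypothesis 1, $Q^t$ determines $M_t$. Hence
$$\mathrm H[M_t]=\mathrm I[M_t;Q^t]\le\mathrm I[\Xi;Q^t]=\mathbb E\,\mathrm{KL}(P_{Q^t|\Xi}\|u^{\otimes t})-\kappa_t\le tC_0-\kappa_t.$$
By hypothesis 2,
$$\kappa_t\le\beta.\tag{11}$$

Two bounds are now available on the information that one output adds about $M_t$. The density bound gives
$$\mathrm I[M_t;Q_i\mid Q^{i-1}]\le\mathrm I[\Xi;Q_i\mid Q^{i-1}]\le C_0.\tag{12}$$

For the second bound, fix every output in $Q^t$ except $Q_i$. Values of $\Xi$ that are compatible with these outputs and have different $M_t$ must be separated at the $i$th letter. At most $\alpha_1$ values of $M_t$ therefore remain possible. Using (10),
$$\begin{aligned}\mathrm I[M_t;Q_i\mid Q^{i-1}]&\le\mathrm I[Q_{i+1}^t;Q_i\mid Q^{i-1}]+\mathrm I[M_t;Q_i\mid Q^{i-1},Q_{i+1}^t]\\&\le\kappa_t-\kappa_i+C_0-L(1).\end{aligned}\tag{13}$$

Put $w=\lfloor\sqrt T\rfloor$, and take $t=jw$ with $j\in[1:w]$. Expand
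$$\mathrm H[M_t]=\sum_{i=1}^t\mathrm I[M_t;Q_i\mid Q^{i-1}].$$
Apply (13) to the last $w$ terms and (12) to the others. Since $\kappa_i$ is nondecreasing and $\mathrm H[M_t]\ge tC_0-\beta$,
$$wL(1)\le\beta+w(\kappa_{jw}-\kappa_{(j-1)w}).$$
Summing over $j$ and using (11) yields
$$w^2L(1)\le w\beta+w\kappa_{w^2}\le2w\beta.$$
Therefore $\beta\ge wL(1)/2$. □
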